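# Causal Inference Under Network Confounding with Strong Peer Effects in Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study treatment and spillover effects in one observational network of bounded degree when units select into treatment by playing a game. Types are independent, each action is dominant with probability bounded away from zero, and the equilibrium is chosen by a rule such as "play the least equilibrium." The strength of peer effects in selection is otherwise unrestricted. The game need not be identified, but it must lie in a known family whose entropy at scale $u$ is $O(u^{-p})$. Outcomes are bounded and unconfounded, with interference that decays exponentially and fast enough relative to neighborhood growth. They may depend on the covariates and the network in any way. For $p<2$ we construct a root-$n$ consistent estimator of average causal effects that hold the remaining treatments at their realized values. For $p>2$ there are families for which no such estimator exists. Given a pilot outcome regression that is consistent at any rate and a nondegenerate variance, the studentized estimator is asymptotically normal. Weak dependence of treatments is never used. The estimator is explicit, but we do not show that it can be computed efficiently.

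## 1 Introduction

When people take up a treatment partly because their friends do, a unit's chance of being treated depends on the characteristics of its friends, of their friends, and so on. The same characteristics may drive outcomes. Leung and Loupos (2022) call this high-dimensional network confounding. They propose a doubly robust estimator whose nuisance functions are fitted by graph neural networks (GNNs).

Their analysis has three requirements. First, influence in the selection stage must die out quickly with distance. Second, the two GNNs must satisfy a product rate condition and a stochastic equicontinuity condition, both of which are assumed. Third, the causal interpretation of their estimand uses conditionally independent treatments, which excludes games of complete information.

These requirements bind when peer effects in selection matter most. If adoption spreads in cascades, one unit can move many distant ones, and the take-up rate itself need not concentrate at rate $n^{-1/2}$. We show that root-$n$ causal inference remains possible in such settings.

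### 1.1 Contributions

We work with bounded-degree networks and the games of Assumption 1. These include the least equilibrium of any binary game of complements with independent types in which both actions have a chance of being dominant.

Our first result is that every such game contains a hidden randomized experiment. A unit with a dominant strategy whose neighbors also have dominant strategies can switch treatment without moving anyone else. We reweight these latent configurations so that they represent the whole population exactly (Lemma 1). As a consequence, when the game is known, weighting by the probability of a unit's treatment *given all other treatments* is root-$n$ consistent at any strength of selection peer effects. This needs only bounded outcomes with a bounded social multiplier (Theorem 1).

Our main result concerns an unknown game from a nonparametric family with entropy exponent $p<2$. Suppose outcome interference decays exponentially and fast enough relative to neighborhood growth. Then a bias-corrected estimator is root-$n$ consistent with no model for how outcomes depend on the covariates or the network (Theorem 2). For threshold games whose type probabilities are positive, $s$-Hölder functions of $q$ payoff covariates, the condition is $s>q/2$. Thus the relevant dimension is that of a single player's payoff, although the propensity score depends on the entire network.

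With a pilot outcome regression that converges at any rate and a nondegenerate variance, the usual network HAC interval is asymptotically exact (Theorem 3). We construct such a pilot for discrete covariates under invariance. Finally, the threshold $p=2$ cannot be raised, and leaving the equilibrium selection rule unrestricted makes uniformly consistent estimation impossible (Theorem 4).

Our assumptions and those of Leung and Loupos are not nested. We drop their three requirements, but we specify a family of games, and we impose decay in the outcome stage uniformly over the shocks.

### 1.2 Related Literature

Approximate neighborhood interference (ANI) is due to Leung (2022). Leung (2024) shows that exposure contrasts can have the wrong sign when treatments are dependent. We therefore use an estimand in the spirit of Sävje, Aronow and Hudgens (2021).

Limit theory for games on one network usually restricts the strength of interactions (Xu, 2018; Leung, 2019). Wang, Gu and Otsu (2024) derive GNN rates under a dependency graph. Cao and Leung (2025) replace cross-fitting with a stability condition for weakly dependent data.

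Strong dependence has mostly been studied in Markov random fields. Chatterjee (2007) estimates an Ising parameter from one sample without a high-temperature condition. Cattaneo, He and Yu (2025) study direct effects when treatments follow an Ising model on the complete graph. Equilibria of complete-information games need not be Markov fields. We know of no earlier root-$n$ result for causal effects with an unknown nonparametric selection game of unrestricted strength.

For independent data, Hirshberg and Wager (2021) and Gu, Yin, Cai and Fan (2026) show that structure on one nuisance function can suffice for root-$n$ estimation. Kim et al. (2022) make an outcome model accurate against a whole class of propensity scores. Our correction is a sequential version of that idea. It uses defensive forecasting (Vovk, Takemura and Shafer, 2005), a self-orthogonality test as in Noarov and Roth (2026), and randomly sampled feedback (Cesa-Bianchi, Lugosi and Stoltz, 2005). The mixture over a net follows Yang and Barron (1999). The lower bounds follow the approach of Robins and Ritov (1997) and Robins et al. (2009).

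Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 give upper and lower bounds, and Section 6 concludes. Proofs are in the appendix.

We condition throughout on the covariates $\mathbf X$ and the undirected network $\mathbf A$ on $n\ge2$ units, and every object may depend on them. Let $\mathcal N(i,s)$ be the set of units within path distance $s$ of $i$, and let $\bar n(s)=\max_i|\mathcal N(i,s)|$. KL denotes Kullback–Leibler divergence. The symbol $\lesssim$ hides factors that depend only on the constants $(\delta,\kappa,p,\Lambda,\alpha,\xi)$ below, which we treat as known.

## 2 Setup

### 2.1 Selection

Unit $i$ has an unobserved type $\nu_i$. Two of its possible types, written $0$ and $1$, are *committed*: they take that action whatever others do. A game $\theta\in\Theta$ specifies the law of the types and a map $h=h_\theta$ from types to treatments, so that $D=h(\nu)\in\{0,1\}^n$. Let $P_\theta$ be the law of $D$.

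**Assumption 1 (Selection).** There is $\delta>0$ such that the following hold for every $\theta$.

(a) Types are independent, and each committed type has probability at least $\delta$.

(b) If $\nu_i$ is committed, then $h_i(\nu)=\nu_i$.

(c) Replacing $\nu_i$ by the committed type $h_i(\nu)$ leaves $h(\nu)$ unchanged.

(d) If every unit in $\mathcal N(j,1)$ is committed, switching $\nu_j$ between $0$ and $1$ changes only the $j$th coordinate of $h(\nu)$.

Part (a) is an overlap condition. Part (c) is a consistency property of the selection rule, similar to that of Peleg and Tijs (1996). Part (d) says that influence travels along links.

**Assumption 2 (Complexity).** There are $\kappa,p>0$ and, for each $u\in(0,1]$, a known finite set $\Theta(u)\subseteq\Theta$ such that
$$\log|\Theta(u)|\le\kappa u^{-p}\qquad\text{and}\qquad \sup_{\theta\in\Theta}\min_{\theta'\in\Theta(u)}\mathrm{KL}(P_\theta\|P_{\theta'})\le nu^2 .$$

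If two games share the map $h$, the divergence between them is at most the sum of the divergences between their type laws. Assumption 2 can therefore be checked on primitives.

**Example 1 (Complements).** Let a type be a nondecreasing best response to neighbors' actions, and let $h$ select the least equilibrium. This is the limit of myopic best responses started from no adoption, the rule used in the simulations of Leung and Loupos.

Parts (b) and (d) are immediate. For (c), let $d$ and $d'$ be the least equilibria before and after the replacement. Since $d$ remains an equilibrium, $d'\le d$. If $d_i=1$, best responses have risen, so $d'\ge d$. If $d_i=0$, the old and new best responses agree on profiles below $d$. Then $d'$ is an equilibrium of the old game, and again $d'\ge d$.

In a threshold game, a type is the number of adopting neighbors that a unit needs in order to adopt. Suppose degrees are bounded. For each degree, let the probability of each threshold be an unknown function of payoff covariates $x_i\in[0,1]^q$, such as own covariates and neighbors' averages. Let these functions lie in a fixed $s$-Hölder ball and be at least $\delta$. The divergence between two type laws is then bounded by a constant times the squared sup distance between the functions. The standard covering bound for Hölder balls gives Assumption 2 with $p=q/s$. If $x_i$ takes a fixed finite number of values, every $p>0$ works.

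**Example 2 (Other games).** In a game of incomplete information with independent private shocks and equilibrium selection based on $(\mathbf X,\mathbf A)$, treatments are independent. If the propensity scores lie in $[\delta,1-\delta]$, Assumption 1 holds with all types committed and $h$ the identity.

Alternatively, let $D$ maximize the potential $\sum_id_iv_i+\sum_{i<j}J_{ij}A_{ij}d_id_j$, with ties broken lexicographically and interactions of either sign. Treat $v_i$ as committed when $|v_i|>\sum_j|J_{ij}|A_{ij}$. Parts (b) and (d) are immediate. Part (c) holds because a maximizer remains one on any subcube that contains it.

**Example 3 (Strong dependence).** On a complete binary tree, let the root toss a fair coin. Let every other unit copy its parent unless it is committed, each committed type having probability $\delta<1/2$. This is a case of Example 1. The root's choice shifts the expected treatment at depth $k$ by $(1-2\delta)^k$. The standard deviation of the take-up rate is therefore at least of order $n^{\log_2(1-2\delta)}$, and this exponent tends to zero with $\delta$.

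### 2.2 Outcomes

Potential outcomes are $Y_i(d)=g_i(d,\varepsilon)$. We observe $D$ and $Y_i=Y_i(D)$. Let $m_i(d)=\mathbf E\,Y_i(d)$.

**Assumption 3 (Outcomes).** The shocks $\varepsilon_1,\dots,\varepsilon_n$ are independent of each other and of $\nu$, and $|g_i|\le1$. There are $\Lambda\ge2$ and $\alpha,\xi>0$ such that, for all $s\ge0$, we have $\bar n(s)\le\Lambda e^{\xi s}$ and
$$|g_i(d,e)-g_i(d',e')|\le\gamma(s):=\Lambda e^{-\alpha s}\quad\text{whenever }(d,e)\text{ and }(d',e')\text{ agree on }\mathcal N(i,s).\tag{1}$$

This is unconfoundedness together with a uniform version of ANI. A linear-in-means model with bounded inputs and endogenous peer effect $0<|\beta|<1$ satisfies (1) with $\alpha=\log(1/|\beta|)$. The functions $g_1,\dots,g_n$ are unrelated to one another, so their dependence on $(\mathbf X,\mathbf A)$ need not be smooth, local or invariant. Degenerate shocks give the design-based case.

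### 2.3 Estimand

For each $i$, fix a set $S_i\subseteq\mathcal N(i,1)$ and a function $c_i$ on $\{0,1\}^{S_i}$ with $\sum_x|c_i(x)|\le2$. Define
$$\nabla_iy(d)=\sum_xc_i(x)\,y(x,d_{-S_i}),\qquad \tau=\frac1n\sum_{i=1}^n\nabla_im_i(D).$$

Taking $S_i=\{i\}$ and $c_i(1)=-c_i(0)=1$ gives the *direct effect*
$$\frac1n\sum_{i=1}^n\{m_i(1,D_{-i})-m_i(0,D_{-i})\}.$$
Taking $c_i$ to be the difference of two distributions on neighborhood treatments gives a spillover effect, such as that of two treated neighbors against none.

Treatments outside $S_i$ are held at their realized values. Hence $\tau$ averages unit-level causal contrasts however dependent the treatments are. It is nonrandom if each $m_i$ is additive in $d$ or depends only on $d_{S_i}$. With independent treatments, the mean of the direct effect is the estimand $\tau(1,0)$ of Leung and Loupos. If also $\alpha>\xi$, the two differ by $O_p(n^{-1/2})$ by Lemma A.1.

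## 3 Estimator

### 3.1 A Hidden Experiment

Let $u_0=n^{-1/(2+p)}$, and let $\bar P$ be the uniform mixture of $P_\theta$ over $\Theta(u_0)$. By Assumption 2,
$$\mathrm{KL}(P_\theta\|\bar P)\le(1+\kappa)H,\qquad H:=nu_0^2=u_0^{-p}.\tag{2}$$
All of these laws have full support by Assumption 1(a,b).

Generate $D\sim\bar P$ as follows. Draw a game $\tilde\theta$ from the mixture. Flag each unit independently with probability $2\delta$. Give each flagged unit a committed type by a fair coin toss. Draw each other type from the residual law that makes its overall law correct under $\tilde\theta$.

Call this joint law $\bar Q$, with expectation $\bar{\mathbf E}$. Let $C$ be the flagged set, and put
$$F=\{j:\mathcal N(j,1)\subseteq C\},\qquad \Omega=(\tilde\theta,C,\nu_{-F}),$$
$$\bar w_i=\frac{c_i(D_{S_i})}{\bar P(D_{S_i}\mid D_{-S_i})},\qquad \Gamma=2^{\bar n(1)+2}\delta^{-\bar n(2)}.$$

**Lemma 1.** Under Assumption 1, the $\bar Q$-law of $D$ given $\Omega$ is uniform on a subcube $\mathcal D_\Omega$ whose free coordinates are $F$. There are linear operators $\mathsf T_i$ on functions on $\mathcal D_\Omega$, determined by $\Omega$, with the following properties.

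(a) $\mathsf T_i$ acts only on coordinates in $S_i\cap F$, with coefficients that depend only on coordinates in $\mathcal N(i,3)$. Its absolute row and column sums are at most $\Gamma$.

(b) For every $y$, the function $\mathsf T_iy$ averages to zero over the coordinates in $S_i\cap F$.

(c) For every $y$, $\ \bar{\mathbf E}[(\mathsf T_iy)(D)\mid D]=\bar w_i\,y(D)-\nabla_iy(D)$. Moreover, $|\bar w_i|\le\Gamma$.

The operators are given in (A.1). The lemma writes the error of weighting by $\bar w_i$, which is a nonlocal function of dependent treatments, as a conditional expectation of a local operation on independent coins.

The data come from $P_\theta$, not from $\bar P$. We nevertheless impute $\Omega$ by drawing it from $\bar Q(\cdot\mid D)$. The resulting joint law $Q_\theta$ satisfies
$$dQ_\theta/d\bar Q=P_\theta(D)/\bar P(D).\tag{3}$$
The imputed coins are therefore slightly unfair. The rest of the construction removes the bias that this causes.

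### 3.2 Pilot Regression

Let $R$ be the least integer with $R\ge4$ and $\gamma(R)\le n^{-2}$. Put
$$\mu=\min\{2/(2+p),\,1/p\}.$$
Let $\tilde Y_i=\operatorname{sign}(Y_i-U_i)$, where the $U_i$ are uniform on $[-1,1]$ and independent of each other and of everything else. Given the data, $\tilde Y_i$ has mean $Y_i$.

A *pilot* consists of functions $\hat m_i:\{0,1\}^n\to[-1,1]$ that depend only on $d_{\mathcal N(i,R)}$ and satisfy the bound (1) in $d$. They are computed from $(\mathbf X,\mathbf A)$ and $\{(\tilde Y_j,D_{\mathcal N(j,R)}):j\in\mathcal P\}$, for a nonrandom set $\mathcal P$ of at most $n^{1-\mu}$ units. The choice $\hat m_i=0$ with $\mathcal P=\emptyset$ is allowed. Define
$$v_n^2=\frac1n+\frac1n\sum_{i=1}^n\mathbf E\max_d|\hat m_i(d)-m_i(d)|^2 .$$

Our estimator is
$$\hat\tau=\frac1n\sum_{i=1}^n\big\{\bar w_i(Y_i-\hat m_i(D))+\nabla_i\hat m_i(D)\big\}-\frac1n\,\mathbf E[\mathcal C\mid D,\tilde Y].\tag{4}$$
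The correction $\mathcal C$ is defined next. The expectation in (4) is over the imputed $\Omega$ and the audits below, so it does not involve the unknown $\theta$.

### 3.3 Bias Correction

We reveal the imputed coins one neighborhood at a time and forecast each neighborhood's contribution to the error. The forecasts are chosen so that their errors are nearly uncorrelated with the unfairness predicted by any candidate game. An outcome is used as feedback only after all coins within distance $R$ of it have been revealed.

Let $\rho=1/\bar n(2R)$. There are stages $k=0,\dots,k^*$ with radii $r_k=\min\{2^{k+2},R\}$, where $k^*$ is the first index with $r_k=R$. Put $\Gamma_k=2^{k+1}\Gamma$.

**Schedule.** Each stage starts with a waiting list of all units farther than $2R$ from $\mathcal P$. A *pass* scans the list in order. It visits a unit unless that unit is within $2r_k$ of one already visited in this pass, or within $2R$ of one already audited in this pass. Each visited unit leaves the list and is *audited* independently with probability $\rho$. Passes continue until the list is empty.

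Within a pass, let $i_1,\dots,i_T$ be the visited units and $O_1,\dots,O_T$ their audit indicators. The revealed set $G_t$ is the union of

- the $R$-neighborhoods of the units in $\mathcal P$;
- the $r_k$-neighborhoods of $i_1,\dots,i_t$;
- the $R$-neighborhoods of the audited units among $i_1,\dots,i_t$.

By construction, $\mathcal N(i_t,r_k)$ is disjoint from $G_{t-1}$. The *block* at step $t$ is $\zeta_t=D_{\mathcal N(i_t,r_k)\cap F}$. For functions of a block, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform distribution.

**Operators.** Let $\mathsf M_J$ average over the coordinates in $J\cap F$. Set $\mathsf R_{i,0}=\mathsf M_\emptyset$, the identity. Suppose $\mathsf R_{i,k}$ is a signed sum of $2^k$ operators $\mathsf M_J$, and obtain $\mathsf R^{\rm loc}_{i,k}$ by replacing each $J$ with $J\cap\mathcal N(i,r_k)$. When $i=i_t$ is visited at stage $k$, let $J_{i,k}$ be the complement of $G_{t-1}\cup\mathcal N(i,r_k)$, and put
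$$\mathsf R_{i,k+1}=\mathsf R_{i,k}-\mathsf R^{\rm loc}_{i,k}\mathsf M_{J_{i,k}},\qquad \mathsf L_t=\mathsf T_i\mathsf R^{\rm loc}_{i,k}.\tag{5}$$
The operator $\mathsf L_t$ acts on functions of the block. Its absolute row and column sums are at most $\Gamma_k/2$. Hence it and its adjoint $\mathsf L_t^*$ have norm at most $\Gamma_k/2$ on both $L^2$ and $L^\infty$.

**Tests.** Let $\ell_{\theta,t}$ be the density, relative to the uniform law, of the block given $(\Omega,D_{G_{t-1}})$ under $Q_\theta$, with the schedule held fixed. Let $u_j=2^{-j}u_0$ for $j=0,\dots,j^*$, where $j^*$ is the first index with $u_j\le n^{-1/p}$. Write $\Theta_j=\Theta(u_j)$. Let $\Theta_{-1}$ contain a single element that stands for $\bar P$ and has density $1$.

For every $e=(j,\theta',\theta'',\pm)$ with $\theta'\in\Theta_j$ and $\theta''\in\Theta_{j-1}$, define
$$a_{e,t}=\pm\operatorname{clip}_{1/(4\Gamma_k)}\big\{\lambda_j(\ell_{\theta',t}\wedge4-\ell_{\theta'',t}\wedge4)\big\},\qquad \lambda_j=(\Gamma_k^2\rho\, nu_j^{2+p})^{-1/2},$$
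where $\operatorname{clip}_c$ truncates to $[-c,c]$. Give this test the weight $\pi_e=2^{-j-3}/(|\Theta_j||\Theta_{j-1}|)$. One further test, labeled $\circ$, has weight $\pi_\circ=1/2$ and scale $\lambda_\circ=1/(32\Gamma_k^2)$. The weights sum to at most one.

**Forecasts.** Start each pass with $\omega_{e,0}=\pi_e$. At step $t$, set
$$\psi_t=\operatorname{clip}_{\Gamma_k}\Big\{\frac{\sum_{e\ne\circ}\omega_{e,t-1}a_{e,t}}{\lambda_\circ\,\omega_{\circ,t-1}}\Big\},\qquad a_{\circ,t}=-\lambda_\circ\psi_t .$$
Then update every test, including $\circ$, by
$$\omega_{e,t}=\omega_{e,t-1}(1+O_tZ_{e,t}),\qquad Z_{e,t}=(\mathsf L_t^*a_{e,t})(\zeta_t)\,\{\tilde Y_{i_t}-\hat m_{i_t}(D)\}-\langle a_{e,t},\psi_t\rangle .$$
Since $|Z_{e,t}|\le1/2$, the weights stay positive. Finally,
$$\mathcal C=\sum_{\text{stages}}\ \sum_{\text{passes}}\ \sum_{t=1}^T\{\psi_t(\zeta_t)-\langle\psi_t,1\rangle\}.$$

## 4 Asymptotic Theory

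We begin with plain weighting, which needs no condition on neighborhood growth beyond bounded degree. Let $d^{(j)}$ be $d$ with coordinate $j$ switched.

**Theorem 1.** Suppose Assumption 1 holds and $\bar n(1)\le\Lambda$. Suppose the potential outcomes $Y_i(d)=m_i(d)\in[-1,1]$ are fixed and satisfy $\sum_i\max_d|m_i(d)-m_i(d^{(j)})|\le\Lambda$ for every $j$. Let the weights $\bar w_i$ be computed from any finite mixture $\bar P$ of games in $\Theta$. Then
$$\mathbf E_\theta\Big(\frac1n\sum_{i=1}^n\bar w_iY_i-\tau\Big)^2\lesssim\frac{1+\mathrm{KL}(P_\theta\|\bar P)}n .$$

*Proof.* See Appendix B.

A known game gives the rate $n^{-1/2}$. For an unknown game, (2) gives $n^{-1/(2+p)}$. The correction improves on this.

**Theorem 2.** Suppose Assumptions 1–3 hold with $\alpha>4\xi$. For any pilot,
$$\hat\tau-\tau=\frac1n\sum_{i=1}^n\bar w_i\{Y_i-m_i(D)\}+\mathrm{Rem},\qquad \mathbf E_\theta|\mathrm{Rem}|\lesssim\sqrt{\frac{v_n}n}+n^{-\mu+6\xi/\alpha}\log^3n .$$
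Consequently $\mathbf E_\theta|\hat\tau-\tau|\lesssim n^{-1/2}+n^{-\mu+6\xi/\alpha}\log^3n$. In particular, $\mathbf E_\theta|\hat\tau-\tau|\lesssim n^{-1/2}$, even with the zero pilot, if
$$p<2\qquad\text{and}\qquad\alpha>12\,\xi\,\frac{2+p}{2-p}.\tag{6}$$

*Proof.* See Appendix B.

**Remark 1.** The rate $\alpha$ refers only to the outcome stage. If neighborhoods grow polynomially, $\xi$ can be taken arbitrarily small. Then (6) reduces to $p<2$, and every linear-in-means outcome with bounded inputs and $|\beta|<1$ is covered. Condition (6) also reduces to $p<2$ on any bounded-degree network if outcome interference has bounded range.

For inference, define
$$\sigma_n^2=\operatorname{Var}\Big(n^{-1/2}\sum_i\bar w_iY_i\,\Big|\,D\Big),\qquad \hat\sigma^2=\frac1n\sum_i\sum_{j\in\mathcal N(i,b_n)}\bar w_i\bar w_j\{Y_i-\hat m_i(D)\}\{Y_j-\hat m_j(D)\}.$$

**Theorem 3.** Consider any sequence of models that satisfy Assumptions 1–3 and (6) with fixed constants. Suppose $b_n\to\infty$ and $e^{2\xi b_n}v_n\to0$. Suppose also that $\sigma_n^2$ exceeds a positive constant with probability tending to one. Then $\hat\sigma^2-\sigma_n^2\to_p0$, and
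$$\sqrt n\,(\hat\tau-\tau)/\hat\sigma\ \to_d\ N(0,1).$$

*Proof.* See Appendix B.

A suitable bandwidth exists whenever $v_n\to0$, however slowly. The variance $\sigma_n^2$ is random and need not converge. The pilot may be a GNN or any other learner that meets the conditions of Section 3.2. The next result supplies one under a local form of the invariance condition of Leung and Loupos.

**Proposition 1.** Suppose the assumptions of Theorem 2 hold and the covariates take values in a fixed finite set. Suppose $|m_i(d)-m_j(d')|\le2\gamma(s)$ whenever some isomorphism of the subnetworks on $\mathcal N(i,s)$ and $\mathcal N(j,s)$ maps $i$ to $j$, preserves covariates, and carries $d$ to $d'$. Let $s_n$ be the largest integer with $\Lambda e^{\xi s_n}\le\log\log n$. Then there is a pilot with $v_n=O(\gamma(s_n))$, and $b_n=s_n$ satisfies the bandwidth conditions of Theorem 3.

*Proof.* See Appendix B.

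## 5 Lower Bounds

Here $\tau$ is the direct effect. Risk means the supremum of $\mathbf E_\theta|\hat\tau-\tau|$ over the family of games and over fixed potential outcomes in $[-1,1]$ that depend only on $d_{\mathcal N(i,1)}$.

**Theorem 4.** (a) Fix $\kappa,p>0$ and $\delta\le1/4$. On every network there is a family satisfying Assumptions 1 and 2 for which every estimator has risk at least $c\,n^{-\min\{1/2,1/p\}}$, where $c=c(\kappa,p)>0$.

(b) On a network of disjoint pairs there is a family satisfying Assumption 1, with known payoffs and known type laws, for which every estimator has risk at least $1/7$. Its members differ only in whether each pair plays its least or its greatest equilibrium.

*Proof.* See Appendix B.

On networks of polynomial growth, Theorems 2 and 4(a) show that the worst-case minimax exponent over families with entropy exponent $p$ is $\min\{1/2,1/p\}$. The lower bound uses independent treatments and no interference. In this sense, peer effects in selection cost nothing in the exponent. Part (b) shows that some restriction on the selection rule is necessary.

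## 6 Conclusion

For the games studied here, the rate at which causal effects can be estimated is governed by the complexity of the game's primitives. It does not depend on how far influence travels in the selection stage. Root-$n$ estimation needs no model of how outcomes vary with the confounders, and asymptotically exact inference needs only a consistent one.

The results have limits. Our constants grow exponentially with the size of two-step neighborhoods, and they deteriorate as $\delta\to0$. The estimator averages over a net of games and over imputed types, and we have no polynomial-time implementation. Condition (1) generally excludes outcomes that are themselves equilibria of discrete games. We do not know whether root-$n$ estimation is possible at $p=2$, or whether the second part of (6) can be dropped.

## Appendix A: Supporting Lemmas

We use the entropy inequality
$$\mathbf E_QX\le\mathrm{KL}(Q\|\bar Q)+\log\mathbf E_{\bar Q}e^X,\tag{E}$$
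the chain rule for KL, and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$.

We extend $\bar Q$ and $Q_\theta$ by adjoining $\varepsilon$, $U$ and the audit draws, independently of $(\Omega,D)$. Equation (3) continues to hold.

**Proof of Lemma 1.** Given $\Omega$, the types $\nu_F$ are independent fair coins, and $D_F=\nu_F$. Switching them one at a time and using Assumption 1(d) shows that $D_{-F}$ does not depend on them. This proves the first claim.

Write $B=\mathcal N(i,2)$ and $h=h_{\tilde\theta}$. Let $q_i(x\mid\nu_{-B})$ be the probability that $h_B(\nu'_B,\nu_{-B})=x$, where $\nu'_B$ is a fresh draw of types under $\tilde\theta$. Define
$$W_i=\mathbf 1\{B\subseteq C\}\,\delta^{-|B|}\,q_i(\nu_B\mid\nu_{-B}).$$
Given $\Omega$, this is a function on $\mathcal D_\Omega$. If $B\not\subseteq C$, set $V_i=0$ and $\mathsf T_i=0$. Otherwise $S_i\subseteq F$, and we set
$$V_i(d)=c_i(d_{S_i})\sum_xW_i(x,d_{-S_i}),\qquad \mathsf T_iy=V_i\,y-W_i\,\nabla_iy.\tag{A.1}$$

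(a) Let $j\in F$ be at distance at least 4 from $i$. Then $\mathcal N(j,1)$ is disjoint from $B$, so it remains committed in $(\nu_B',\nu_{-B})$. By Assumption 1(d), switching $\nu_j$ does not affect $q_i$. This gives locality. The absolute row sum at $d$ is at most $|V_i(d)|+2W_i(d)$, and the absolute column sum is at most $2|V_i(d)|$. Both are at most $\Gamma$.

(b) Summed over $d_{S_i}$, each of $V_iy$ and $W_i\nabla_iy$ equals $\nabla_iy\cdot\sum_xW_i(x,d_{-S_i})$.

(c) Fix $\tilde\theta$ and a function $f$. For each $x\in\{0,1\}^B$, the event $\{B\subseteq C,\ \nu_B=x\}$ has probability $\delta^{|B|}$ and is independent of $\nu_{-B}$. Hence
$$\bar{\mathbf E}[W_if(D)]=\bar{\mathbf E}\sum_xq_i(x\mid\nu_{-B})f(h(x,\nu_{-B}))=\bar{\mathbf E}f\big(h(h_B(\nu),\nu_{-B})\big)=\bar{\mathbf E}f(D).$$
The last step applies Assumption 1(c) to each unit of $B$ in turn. Averaging over $\tilde\theta$ gives $\bar{\mathbf E}[W_i\mid D]=1$.

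When $B\subseteq C$, the profiles $d$ and $(x,d_{-S_i})$ are equally likely given $\Omega$. Therefore
$$\bar{\mathbf E}[W_i(x,D_{-S_i})\mathbf 1\{D=d\}]=\bar{\mathbf E}[W_i\mathbf 1\{D=(x,d_{-S_i})\}]=\bar P(x,d_{-S_i}).$$
Summing over $x$ gives $\bar{\mathbf E}[V_i\mid D]=\bar w_i$, which also shows that $|\bar w_i|\le\Gamma$. ∎

**Lemma A.1.** Suppose $\bar n(s)\le\Lambda e^{\xi s}$ and $\alpha>\xi$. Let $\eta_1,\dots,\eta_n$ be independent, and fix an integer $b\ge0$. Suppose $|x_i(\eta)|\le B$ and that, for each $s\ge0$, $x_i$ changes by at most $B\gamma(s)$ when coordinates outside $\mathcal N(i,b+s)$ change. Put $x_i^{(s)}=\mathbf E[x_i\mid\eta_{\mathcal N(i,b+s)}]$. Then
$$\operatorname{sd}\Big(\sum_ix_i\Big)\lesssim Be^{\xi b}\sqrt n,\qquad \operatorname{sd}\Big(\sum_i(x_i-x_i^{(s)})\Big)\lesssim Be^{\xi b-(\alpha-\xi)s}\sqrt n .$$

*Proof.* The variables $x_i^{(s+1)}-x_i^{(s)}$ have mean zero and are bounded by $B\gamma(s)$. Each is correlated with at most $\bar n(2b+2s+2)$ of them. Their sum thus has standard deviation at most $B\gamma(s)\{n\,\bar n(2b+2s+2)\}^{1/2}$. Sum this bound over $s$, and treat $\sum_ix_i^{(0)}$ in the same way. ∎

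In the next two lemmas, Assumptions 1–3 hold and outcomes are *$R$-local*, meaning that $g_i$ depends only on coordinates in $\mathcal N(i,R)$. Put $y_i=m_i-\hat m_i$. At a step of stage $k$ that visits $i=i_t$, define
$$\varphi_t=\mathsf L_t\mathsf M_{J_{i,k}}y_i .$$
We regard $\varphi_t$ as a function of the block, with the coordinates in $G_{t-1}$ fixed at their realized values. Set $r_{-1}=0$.

**Lemma A.2.** We have $\langle\varphi_t,1\rangle=0$ and
$$|\varphi_t|\le\Gamma_k\min\{1,\ \|y_i\|_\infty,\ \gamma(r_{k-1})\}.$$
For each unit $i$ farther than $2R$ from $\mathcal P$, the sum of $\varphi_t(\zeta_t)$ over its $k^*+1$ visits equals $(\mathsf T_iy_i)(D)$.

*Proof.* The mean is zero by Lemma 1(b).

Suppose $z$ depends only on coordinates in $\mathcal N(i,r_k)$. Then $\mathsf M_{J_{i,k}}z=z$ and $\mathsf R^{\rm loc}_{i,k}z=\mathsf R_{i,k}z$, so $\mathsf R_{i,k+1}z=0$. In particular $\mathsf R_{i,k^*+1}y_i=0$. Telescoping (5) gives $\sum_k\mathsf R^{\rm loc}_{i,k}\mathsf M_{J_{i,k}}y_i=y_i$, which proves the last claim.

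For $k\ge1$, the same observation shows that $\mathsf L_t\mathsf M_{J_{i,k}}$ annihilates functions of the coordinates in $\mathcal N(i,r_{k-1})$. By (1), $y_i$ is within $2\gamma(r_{k-1})$ of such a function. The bound follows because the operator has norm at most $\Gamma_k/2$ and $\|y_i\|_\infty\le2$. For $k=0$, use $\gamma(0)\ge1$. ∎

**Lemma A.3.** Consider one pass of stage $k$, and condition on the audits of all earlier passes and stages. Let $X_t=\varphi_t(\zeta_t)-\psi_t(\zeta_t)+\langle\psi_t,1\rangle$. Then
$$\mathbf E_\theta\Big|\sum_{t\le T}X_t\Big|\lesssim\Big(\mathbf E_\theta\sum_{t\le T}\|\varphi_t\|^2\Big)^{1/2}+\Gamma_k\rho^{-1/2}n^{1-\mu}\log n .$$

*Proof.* **Step 1: conditional laws.** Let $\mathcal F_t$ be generated by $\Omega$, $O_1,\dots,O_t$, $D_{G_t}$, and the signs $\tilde Y_j$ of the pilot units and of the units audited in this pass up to step $t$. The event $\{t\le T\}$, the unit $i_t$, and the functions $\varphi_t,\psi_t,a_{e,t}$ are $\mathcal F_{t-1}$-measurable. The variables $X_t$ and $\omega_{e,t}$ are $\mathcal F_t$-measurable.

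The schedule depends only on the audits. The signs in $\mathcal F_{t-1}$ are functions of $D_{G_{t-1}}$ and of coordinates of $(\varepsilon,U)$ outside $\mathcal N(i_t,R)$. Two facts follow.

First, under $Q_\theta$, the block has density $\ell_{\theta,t}$ given $\mathcal F_{t-1}$.

Second, under $\bar Q$ and given $\mathcal F_{t-1}$, the unrevealed coins are fair and independent of $(\varepsilon_{\mathcal N(i_t,R)},U_{i_t})$, which keeps its original law. So $\tilde Y_{i_t}-\hat m_{i_t}(D)$ has mean $\mathsf M_{J_{i_t,k}}y_{i_t}$ given $\mathcal F_{t-1}$ and the block. Consequently
$$\bar{\mathbf E}[Z_{e,t}\mid\mathcal F_{t-1}]=x_{e,t}:=\langle a_{e,t},\varphi_t-\psi_t\rangle,\qquad \bar{\mathbf E}[Z_{e,t}^2\mid\mathcal F_{t-1}]\le4\Gamma_k^2\|a_{e,t}\|^2 .\tag{A.2}$$

Now fix all audits and apply the chain rule along the revealed sets. Together with the Hellinger bound and (3), this gives
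$$\mathbf E_\theta\sum_t\big\|\sqrt{\ell_{\theta,t}}-\sqrt{\ell_{\theta',t}}\big\|^2\le\mathrm{KL}(P_\theta\|P_{\theta'}).\tag{A.3}$$
The same holds with $\bar P$ in place of $P_{\theta'}$ and $1$ in place of $\ell_{\theta',t}$.

**Step 2: every test is nearly passed.** Consider the function $\sum_e\omega_{e,t-1}a_{e,t}$, with the test $\circ$ included. By the definition of $\psi_t$, it is positive only where $\psi_t=\Gamma_k$ and negative only where $\psi_t=-\Gamma_k$. Since $|\varphi_t|\le\Gamma_k$, we get $\sum_e\omega_{e,t-1}x_{e,t}\le0$.

The audit $O_t$ is independent of $Z_{e,t}$ given $\mathcal F_{t-1}$. So the total weight is a $\bar Q$-supermartingale, and $\mathcal W=\sum_e\omega_{e,T}$ has $\bar{\mathbf E}\mathcal W\le1$.

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. By (A.2),
$$\bar{\mathbf E}[(1+O_tZ_{e,t})^{-1}\mid\mathcal F_{t-1}]\le\exp\{-\rho\, x_{e,t}+8\rho\,\Gamma_k^2\|a_{e,t}\|^2\}.$$
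Hence
$$\mathcal V_e=\frac{\pi_e}{\omega_{e,T}}\exp\Big\{\rho\sum_t\big(x_{e,t}-8\Gamma_k^2\|a_{e,t}\|^2\big)\Big\}$$
also has $\bar{\mathbf E}\mathcal V_e\le1$. Taking logarithms and using $\omega_{e,T}\le\mathcal W$,
$$\sum_tx_{e,t}\le8\Gamma_k^2\sum_t\|a_{e,t}\|^2+\rho^{-1}\{\log(1/\pi_e)+\log(1+\mathcal W)+\log(1+\mathcal V_e)\}.$$
The right side is nonnegative. By (E), (2) and (3), the last two logarithms have $Q_\theta$-expectation $\lesssim H$. For a constant $C_0\lesssim1$, therefore,
$$\mathbf E_\theta\Big(\sum_tx_{e,t}\Big)^+\le8\Gamma_k^2\,\mathbf E_\theta\sum_t\|a_{e,t}\|^2+\rho^{-1}\{\log(1/\pi_e)+C_0H\}.\tag{A.4}$$

**Step 3: drift.** Because $\langle\varphi_t,1\rangle=0$,
$$\mathbf E_\theta[X_t\mid\mathcal F_{t-1}]=\langle\ell_{\theta,t}-1,\varphi_t-\psi_t\rangle .$$
Choose $\theta_j\in\Theta_j$ with $\mathrm{KL}(P_\theta\|P_{\theta_j})\le nu_j^2$, and let $\theta_{-1}$ be the element of $\Theta_{-1}$. With $b_{j,t}=\ell_{\theta_j,t}\wedge4-\ell_{\theta_{j-1},t}\wedge4$,
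$$\ell_{\theta,t}-1=(\ell_{\theta,t}-4)^++(\ell_{\theta,t}\wedge4-\ell_{\theta_{j^*},t}\wedge4)+\sum_{j=0}^{j^*}b_{j,t}.$$
We bound the expected absolute value of each term's total contribution to the drift. We use $|\varphi_t-\psi_t|\le2\Gamma_k$ and the inequalities
$$(x-4)^+\le4(\sqrt x-1)^2,\qquad|x\wedge4-x'\wedge4|\le4|\sqrt x-\sqrt{x'}|.\tag{A.5}$$

By (A.3) and (2), the first term contributes $\lesssim\Gamma_kH$. By (A.3) and Cauchy–Schwarz, the second contributes at most $8\Gamma_knu_{j^*}\le8\Gamma_kn^{1-1/p}$. Both are $\lesssim\Gamma_kn^{1-\mu}$.

For the $j$th term of the sum, (A.3) and (A.5) give $\mathbf E_\theta\sum_t\|b_{j,t}\|^2\lesssim nu_j^2$. Clipping changes $\lambda_jb_{j,t}$ by at most $4\Gamma_k\lambda_j^2b_{j,t}^2$. Apply (A.4) to the two tests $(j,\theta_j,\theta_{j-1},\pm)$, for which $\log(1/\pi_e)+H\lesssim u_j^{-p}$. This gives
$$\mathbf E_\theta\Big|\sum_t\langle b_{j,t},\varphi_t-\psi_t\rangle\Big|\lesssim\Gamma_k^2\lambda_jnu_j^2+\frac{u_j^{-p}}{\rho\lambda_j}=2\Gamma_k\rho^{-1/2}\sqrt n\,u_j^{1-p/2}.$$
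The factor $\sqrt n\,u_j^{1-p/2}$ is largest at $j=0$ if $p\le2$ and at $j=j^*$ if $p>2$. In both cases it is $\lesssim n^{1-\mu}$. Since $j^*+1\lesssim\log n$, the total drift has expected absolute value $\lesssim\Gamma_k\rho^{-1/2}n^{1-\mu}\log n$.

**Step 4: martingale part.** Applying (A.4) to the test $\circ$ and dividing by $\lambda_\circ$ gives
$$\mathbf E_\theta\sum_t\langle\psi_t,\psi_t-\varphi_t\rangle\le\tfrac14\,\mathbf E_\theta\sum_t\|\psi_t\|^2+C_1\Gamma_k^2H/\rho$$
with $C_1\lesssim1$. Since $\langle\psi_t,\varphi_t\rangle\le\frac14\|\psi_t\|^2+\|\varphi_t\|^2$, it follows that
$$\mathbf E_\theta\sum_t\|\psi_t\|^2\lesssim\mathbf E_\theta\sum_t\|\varphi_t\|^2+\Gamma_k^2H/\rho .$$
By (A.5),
$$\operatorname{Var}_\theta(X_t\mid\mathcal F_{t-1})\le\langle\ell_{\theta,t},(\varphi_t-\psi_t)^2\rangle\le4\|\varphi_t-\psi_t\|^2+16\Gamma_k^2\big\|\sqrt{\ell_{\theta,t}}-1\big\|^2 .$$
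The martingale part of $\sum_tX_t$ therefore has second moment $\lesssim\mathbf E_\theta\sum_t\|\varphi_t\|^2+\Gamma_k^2H/\rho$. Combining this with Step 3 and $\sqrt H\le n^{1-\mu}$ proves the lemma. ∎

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** The proof of Lemma 1 applies to any finite mixture. Let $f=\sum_i(\mathsf T_im_i)(D)$. Under $\bar Q$ and given $\Omega$, this is a mean-zero function of at most $n$ fair coins.

Switching coin $j$ changes the $i$th term by at most $2\Gamma$ if $i\in\mathcal N(j,3)$. Otherwise it changes that term by at most $\Gamma\max_d|m_i(d)-m_i(d^{(j)})|$. So $f$ changes by at most $c=\Gamma(2\bar n(3)+\Lambda)$.

McDiarmid's (1989) inequality gives $\bar Q(|f|>x)\le2e^{-2x^2/(nc^2)}$, and integrating gives $\bar{\mathbf E}\exp\{f^2/(nc^2)\}\le3$. By (E) and (3),
$$\mathbf E_\theta f^2\le nc^2\{\mathrm{KL}(P_\theta\|\bar P)+\log3\}.$$
The law of $\Omega$ given $D$ is the same under $Q_\theta$ and $\bar Q$. By Lemma 1(c), $\mathbf E_\theta[f\mid D]=\sum_i\bar w_iY_i-n\tau$. Jensen's inequality completes the proof. ∎

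**Proof of Theorem 2.** Let $\mathcal E=\sum_i(\mathsf T_iy_i)(D)-\mathcal C$ with $y_i=m_i-\hat m_i$. Given $D$, the imputation is independent of $\tilde Y$. So (4) and Lemma 1(c) give $n\,\mathrm{Rem}=\mathbf E_\theta[\mathcal E\mid D,\tilde Y]$, and it suffices to bound $\mathbf E_\theta|\mathcal E|$.

**Step 1: truncation.** Make $g_i$ $R$-local by fixing its arguments outside $\mathcal N(i,R)$ at arbitrary values. This preserves (1) and changes $g_i$ by at most $n^{-2}$.

With the same $U$, all $n$ signs are unchanged except on an event of probability at most $1/n$. Off that event, the pilot and $\mathcal C$ are unchanged, and $\mathcal E$ changes by at most $\Gamma/n$. In all cases $|\mathcal E|\lesssim n\log n$, because $\sum_k\Gamma_k\lesssim R\lesssim\log n$.

Truncation therefore changes $\mathbf E_\theta|\mathcal E|$ by $O(\log n)$. It changes $v_n^2$ by $O(1/n)$, which is at most a constant multiple of $v_n^2$. We may thus assume that outcomes are $R$-local.

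**Step 2: number of passes.** Fix a stage $k$, and write $K=\bar n(2r_k)$. Let $N_l$ be the length of the waiting list before pass $l$. Each waiting unit is within $2r_k$ of a unit visited in that pass or within $2R$ of one audited in it. Hence
$$N_l\le KT+\rho^{-1}\sum_{t\le T}O_t .$$
Given the earlier passes, $\mathbf E\sum_{t\le T}O_t=\rho\,\mathbf ET$, so $\mathbf ET\ge N_l/(2K)$. It follows that $\mathbf EN_{l+1}\le ne^{-l/(2K)}$. The expected number of passes is at most $\sum_{l\ge0}\min\{1,ne^{-l/(2K)}\}\lesssim K\log n$.

**Step 3: summing over passes.** Let $\Phi_l=\mathbf E_\theta\sum_t\|\varphi_t\|^2$ for pass $l$, where the sum is zero if there is no such pass. Group the passes into consecutive runs of length $K$, indexed by $m\ge0$.

Each unit is visited at most once per stage, and the expected number visited in run $m$ is at most $ne^{-m/2}$. By Lemma A.2, the sum of $\Phi_l$ over run $m$ is at most
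$$\Gamma_k^2\,n\min\{v_n^2,\ \gamma(r_{k-1})^2e^{-m/2}\}\le\Gamma_k^2\,n\,v_n\gamma(r_{k-1})e^{-m/4}.$$
Cauchy–Schwarz within each run gives $\sum_l\sqrt{\Phi_l}\lesssim\Gamma_k\{K\gamma(r_{k-1})\,nv_n\}^{1/2}$. By Lemma A.3, Jensen's inequality and Step 2, the sum of all the $X_t$ in stage $k$ has expected absolute value
$$\lesssim\Gamma_k\{\bar n(2r_k)\gamma(r_{k-1})\}^{1/2}\sqrt{nv_n}+\Gamma_k\,\bar n(2R)^{3/2}\,n^{1-\mu}\log^2n .$$

**Step 4: summing over stages.** For $k\ge1$ we have $r_k\le2r_{k-1}$ and $r_{k-1}=2^{k+1}$. The coefficient of $\sqrt{nv_n}$ is therefore $\lesssim2^k\exp\{-(\alpha-4\xi)2^k\}$, which is summable in $k$. Also $\bar n(2R)\lesssim n^{4\xi/\alpha}$ and $\sum_k\Gamma_k\lesssim\log n$.

By Lemma A.2, $\mathcal E$ is the sum of all the $X_t$ plus the terms $(\mathsf T_iy_i)(D)$ of the units within $2R$ of $\mathcal P$. Those terms contribute at most $2\Gamma\bar n(2R)n^{1-\mu}$. Thus
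$$\mathbf E_\theta|\mathcal E|\lesssim\sqrt{nv_n}+n^{1-\mu+6\xi/\alpha}\log^3n,$$
which is the bound on the remainder.

For the leading term, return to the untruncated outcomes and condition on $D$. Since $\varepsilon$ is independent of $D$ and $|\bar w_i|\le\Gamma$, this term has mean zero and, by Lemma A.1, standard deviation $\lesssim n^{-1/2}$. Finally, $v_n\lesssim1$, and (6) is equivalent to $\mu-6\xi/\alpha>1/2$. ∎

**Proof of Theorem 3.** By Theorem 2, $\sqrt n\,\mathrm{Rem}\to_p0$. Condition on $D=d$, and let $z_i=\bar w_i\{Y_i(d)-m_i(d)\}$. The conditional bounds below are uniform in $d$.

By Lemma A.1, $n^{-1/2}\sum_iz_i$ is within $O(e^{-(\alpha-\xi)s})$ in $L^2$ of $n^{-1/2}\sum_iz_i^{(s)}$. For fixed $s$, the $z_i^{(s)}$ are bounded and have a dependency graph of bounded degree.

We use the following result of Baldi and Rinott (1989). Suppose $n$ variables are bounded by $B$, have a dependency graph of degree less than $M$, and have a sum with variance $V$. Then the standardized sum is within a universal constant times $(nM^2B^3V^{-3/2})^{1/2}$ of $N(0,1)$ in Kolmogorov distance. Letting $n\to\infty$ and then $s\to\infty$ shows that $\sum_iz_i/(\sqrt n\sigma_n)$ is asymptotically standard normal, uniformly over those $d$ for which $\sigma_n^2$ exceeds the given constant.

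Next let $\tilde\sigma^2=n^{-1}\sum_iz_i\sum_{j\in\mathcal N(i,b_n)}z_j$. If $i$ and $j$ are more than $2s$ apart, then $z_i^{(s)}$ and $z_j^{(s)}$ are independent, so $|\operatorname{Cov}(z_i,z_j)|\lesssim\gamma(s)$. The conditional bias of $\tilde\sigma^2$ is therefore $\lesssim\sum_{s>b_n}e^{\xi s-\alpha s/2}$, which tends to zero.

By Lemma A.1 with $b=b_n$ and $B\lesssim e^{\xi b_n}$, the conditional standard deviation of $\tilde\sigma^2$ is $\lesssim e^{2\xi b_n}n^{-1/2}\le e^{2\xi b_n}v_n$, which also tends to zero. Unconditionally, $\mathbf E|\hat\sigma^2-\tilde\sigma^2|\lesssim e^{\xi b_n}v_n\to0$. Slutsky's lemma completes the proof. ∎

**Proof of Proposition 1.** As in Step 1 of the proof of Theorem 2, we may replace the signs by those of the $R$-local model, at a cost of $O(1/n)$ in $v_n^2$. Take $n$ large, so that $0\le s_n\le R$.

Each $s_n$-neighborhood has at most $\log\log n$ units. The rooted neighborhoods with their covariates therefore fall into $n^{o(1)}$ isomorphism classes, each with $n^{o(1)}$ treatment patterns. Fix an isomorphism from each neighborhood to a representative of its class.

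Choose $0<a<\min\{1-\mu,\,1-4\xi/\alpha\}$, and let $n_0=\lceil n^a\rceil$. From each class with at least $n_0\bar n(2R)$ members, greedily select $n_0$ units that are pairwise more than $2R$ apart. These form $\mathcal P$, and $|\mathcal P|\le n^{1-\mu}$ for large $n$. The remaining classes contain a polynomially small fraction of all units.

Let $\hat m_i(d)$ be the average of $\tilde Y_j$ over the selected units $j$ in $i$'s class whose observed pattern matches that of $d$. Set it to zero if there are none.

By Assumption 1(a,b), the number of selected units in a class that show a given pattern stochastically dominates a binomial variable with mean $n_0\delta^{\log\log n}=n^{a-o(1)}$. Given $D$, their signs are independent, with means within $2\gamma(s_n)+n^{-2}$ of $m_i(d)$. The Chernoff and Hoeffding bounds and a union bound over classes and patterns give $v_n=O(\gamma(s_n)+n^{-c})$ for some $c>0$. This is $O(\gamma(s_n))$.

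Finally, replace $\hat m_i$ by a nearest function in sup norm that is $R$-local, is bounded by one, and satisfies (1). The truncated $m_i$ is such a function, so the error at most doubles, up to $O(n^{-2})$. Since $s_n\to\infty$ and $\alpha>2\xi$, we have $e^{2\xi s_n}\gamma(s_n)\to0$. ∎

**Proof of Theorem 4.** Suppose two priors give the same law of the data, with $\tau=0$ under the first and $\mathbf E\tau=a$ under the second. The two Bayes risks of any estimator sum to at least $|\mathbf E\hat\tau|+|\mathbf E\hat\tau-a|\ge a$. Its risk is therefore at least $a/2$.

(a) Let treatments be independent with probabilities $1/2+\eta\sigma_i$, where $\sigma\in\{-1,1\}^n\cup\{0\}$ and $\eta=c_1n^{-1/p}\le1/4$. Since $\mathrm{KL}(P_\sigma\|P_0)\le4n\eta^2$, we may take $\Theta(u)=\{0\}$ for $u\ge2\eta$. For smaller $u$, take the whole family. Its log cardinality is at most $2n\le\kappa(2\eta)^{-p}$ if $c_1$ is small. So Assumptions 1 and 2 hold.

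Under the first prior, the $\sigma_i$ are independent fair signs and $Y_i(d)=\sigma_i$. Under the second, $\sigma=0$ and the units are drawn independently: with probability $2\eta$ we set $Y_i(d)=2d_i-1$, and otherwise $Y_i(d)$ is a fair sign that does not depend on $d$.

Under both priors, the pairs $(2D_i-1,Y_i)$ are i.i.d., taking the value $(x,y)$ with probability $(1+2\eta xy)/4$. Here $a=4\eta$, which gives the bound of order $n^{-1/p}$.

For the bound of order $n^{-1/2}$, take $\sigma=0$ and $Y_i(d)=d_i\chi_i$ with independent fair signs $\chi_i$. Given the data, $n\tau$ is a known number plus the sum of the signs of the untreated units. Its mean absolute distance from any estimate is at least of order $\sqrt n$.

(b) Let each unit have each committed type with probability $1/4$, and let it copy its partner otherwise. For a given pair, write $\sigma=1$ if the greatest equilibrium is played and $\sigma=-1$ if the least is. The profiles $11,10,01,00$ have probabilities $(9,1,1,5)/16$ when $\sigma=1$ and $(5,1,1,9)/16$ when $\sigma=-1$.

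Under both priors, $\sigma$ is a fair sign, independently across pairs. Under the first, both members' outcomes equal $\sigma$ whatever the treatments. Under the second, for each pair and each profile $x$ we draw a sign from the conditional law of $\sigma$ given $x$, independently of everything else. That sign is both members' potential outcome at $x$.

The two laws of the data coincide. Under the second prior, the mean potential outcomes at $11,10,01,00$ are $2/7,\,0,\,0,\,-2/7$. Hence $a=2/7$. ∎
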